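\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lcut}{\Lambda_{\mathrm{cut}}}

\title{Coded Max-Weight Scheduling Approximates the Capacity Region\\ of Ideal Quantum Networks with One-Slot Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a quantum network of arbitrary topology in which each of $K$ links yields at most one Bell pair per time-slot, and no entanglement survives to the next slot. Groups of at most $g$ users queue requests for exact GHZ states. Max-Weight scheduling is known to be throughput optimal among policies that serve requests on link-disjoint routes, but all such policies can fall short of what the links support by a factor of order $\sqrt K$. Assuming noiseless, deterministic local operations and a scheduler that sees all link states, we determine the capacity region over all protocols based on local operations and classical communication, up to a factor $(g\log K)^{O(1)}$. The outer bound is the average of the cut regions of the random link graph. The inner bound is attained by a coded Max-Weight policy that uses only Clifford operations, needs no knowledge of arrival rates or link statistics, and runs in randomized polynomial time per slot. Its basis is an approximate max-flow min-cut theorem for a single use of any network of Bell pairs. We also show that in the worst case the gap to the cut bound is $\Omega(\log K/\log\log K)$ for pairs of users and $\Omega(g)$ for groups.
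\end{abstract}

\section{Introduction}
A quantum network turns Bell pairs on its links into entangled states shared by distant users. If its nodes can store many qubits for a long time, the pairs of a link can be divided among requests in any proportion, and the network can be analyzed through fractional flows. Early networks will not have such memories. Vasantam and Towsley \cite{VT} modeled the opposite extreme: a link produces at most one Bell pair in a slot, and the pair is lost when the slot ends. They asked which request rates such a network can sustain, and by what policy.

Their answer concerns networks in which each type of request has a fixed route, and requests served together use disjoint links. For these they identified the stability region and proved that a Max-Weight policy attains it. They left open how to avoid the exhaustive search that the policy performs, and what happens when a request may use other links.

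Allowing all routes makes each scheduling decision an edge-disjoint paths problem, which is hard even to approximate. It also fails to give the capacity of the network, because nodes can do more than swap entanglement. Quantum network coding lets requests share links, and on a brick wall it multiplies throughput by order $\sqrt K$. This leaves two questions. What is the capacity region of a general network with one-slot memory when every local operation is allowed? Can an efficient policy come close to it?

We answer both up to a factor polynomial in $\log K$ and the group size, for ideal local operations. Up to this factor, the cuts of the graph of successful links are the only limitation. The obstructions that topology places in the way of disjoint routes can be removed by coding in every graph.

\textbf{Related work:}
Max-Weight scheduling is due to Tassiulas and Ephremides \cite{TE}. Work following \cite{VT} has treated single switches with other memory models and faster algorithms \cite{VPT,BVW,Sri}. Routing over many paths with one-slot memory was studied in \cite{Pant}. When many uses of each link can be processed together, multi-user capacities are bounded on both sides by flow programs \cite{BAKE}. The lower bounds there divide links fractionally, which is impossible in our model.

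For pairs of users, the best guarantee we know for one use of a general graph comes from routing. It loses a factor $O(\sqrt K)$ against the fractional flow \cite{CKS06}, and this is tight \cite{GVY}. Under a standard complexity assumption, the best routing cannot be efficiently approximated within $2^{\log^{1-\epsilon}K}$ \cite{CKN}. A polylogarithmic loss is achievable if all cuts are large \cite{RZ}, or if each link may be used twice \cite{CL}; see also \cite{And,Chu}. The latter theorem covers pair requests when every working link supplies two Bell pairs. It does not apply when a link supplies one.

Quantum network coding has been studied on the butterfly and other special networks \cite{LOW}, and by converting a given classical linear code \cite{KLNR,BH}. Bravyi, Sharma, Szegedy and de Wolf \cite{BSSW} design resource states from which any choice of pairs can be served. We must instead find a code for a graph that is handed to us. Classical coding was recently shown to beat \emph{fractional} routing in undirected networks \cite{ZLL}. Our question is whether a code using one qubit per link can keep up with fractional routing.

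Our proof borrows well-linked decompositions from \cite{CKS05}, the contraction of clusters with small boundary from \cite{And,Chu}, the splitting of edges into color classes from \cite{RZ}, and routing by random walks from \cite{BFU}. Lemma~\ref{lem:switch} rests on the polynomial grid theorem \cite{CC}, and its graph-theoretic part is close in spirit to \cite{MSW,KTW}. The main new step is to let a cluster of nodes act, through coding, as one switch for a small number of requests. We enforce this load limit only after all routes have been chosen.

\textbf{Our Contributions:} For the ideal model of Section~\ref{sec:model}:
\begin{itemize}
\item We prove that a single use of any network of Bell pairs attains the cut bound, for any nonnegative request weights, within a factor $(g\log K)^{O(1)}$. The protocol is found in randomized polynomial time.
\item We deduce that the capacity region equals the average cut region within the same factor, and we give an efficient Max-Weight policy that attains the inner bound.
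\item We show that for pairs of users the worst-case gap is $(\log K)^{\Theta(1)}$, and that a polynomial dependence on $g$ is necessary.
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:prelim} collects tools and defines the policy. Section~\ref{sec:main} proves the main theorems, Section~\ref{sec:lower} bounds the gap from below, and Section~\ref{sec:concl} concludes. The three lemmas are proved in the appendices.

\section{System Model}\label{sec:model}
The network is a multigraph $G=(V,L)$ with $K\ge2$ links and no isolated nodes. There are $M$ types of requests, given by distinct user sets $U_i\subseteq V$ with $|U_i|\ge 2$. We put $g=\max_i|U_i|$. A request of type $i$ asks for the state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ with one qubit at each node of $U_i$. We call this a GHZ state on $U_i$. For two users it is a Bell pair.

In slot $n$, the vector $\mf T(n)\in\{0,1\}^K$ marks the links that hold a Bell pair. We write $G_{\mf a}$ for the spanning subgraph marked by $\mf a$. The vectors $\mf T(n)$ are independent and identically distributed. Their law is arbitrary, so it covers the independent links of \cite{VT} as well as correlated failures. The arrival vectors $\mf A(n)$ are independent and identically distributed, independent of the links, with mean $\bm\lambda$ and finite second moments. We assume that each $U_i$ lies in one component of $G_{\mf T(n)}$ with positive probability.

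A central scheduler sees $\mf T(n)$, the queue lengths $\mf Q(n)$ and the past. It chooses a protocol of local operations and classical communication (LOCC), which acts on the current Bell pairs and on fresh local ancillas. The protocol announces a vector $\mf D(n)$, possibly depending on measurement outcomes, and delivers $D_i(n)$ exact GHZ states on each $U_i$. No quantum state is kept for the next slot. From a fixed initial state, the queues evolve as
\begin{equation}\label{eq:queue}
\mf Q(n+1)=(\mf Q(n)-\mf D(n))^++\mf A(n).
\end{equation}
Local operations are noiseless and do not fail. In the notation of \cite{VT}, this is the case $q_i=1$.

The network is \emph{stable} if $\limsup_n \frac1n\sum_{j\le n}\E\|\mf Q(j)\|_1<\infty$. The \emph{capacity region} $\Lambda^*$ is the closure of the set of rates at which some policy is stable. A \emph{routing policy} is one that serves the requests of each slot on link-disjoint trees. The policies of \cite{VT} are routing policies.

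\section{Notation and Preliminary Results}\label{sec:prelim}
Logarithms are to base $2$, and $c,c_1,c_2,\ldots$ are absolute constants. For $\mf x\ge0$ we write $|\mf x|=\sum_ix_i$. In a graph $H$, the set of edges leaving a vertex set $S$ is $\delta_H(S)$, and $\bar S$ is the complement of $S$. We say that $S$ \emph{splits} $U$ if both $S$ and $\bar S$ meet $U$.

\begin{defn}[Cut region]
For a spanning subgraph $H$ of $G$, let
\[
\cP(H)=\Big\{\mf x\in\mathbb R_+^M:\ \sum_{i:\,S\text{ splits }U_i}x_i\le|\delta_H(S)|\ \text{ for all }S\subseteq V\Big\}.
\]
The \emph{average cut region} is the Minkowski sum $\Lcut=\sum_{\mf a}\Prob(\mf T(1)=\mf a)\,\cP(G_{\mf a})$.
\end{defn}

Summing the constraints for single nodes gives $|\mf x|\le K$ on $\cP(H)$. Hence $\cP(H)$ and $\Lcut$ are compact, convex and closed under decreasing coordinates.

\begin{defn}[Coded Max-Weight scheduling]
In slot $n$, run the algorithm of Theorem~\ref{thm:slot} on $G_{\mf T(n)}$ with weights $\mf Q(n)$, and execute the protocol it returns.
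\end{defn}

Our protocols use three standard operations.
\begin{itemize}
\item GHZ states on two intersecting sets can be fused into one on their union, and a GHZ state can be reduced to any nonempty subset. So a tree of Bell pairs yields a GHZ state on any set of its vertices.
\item A path of Bell pairs teleports one qubit between its ends.
\item A path of Bell pairs applies one CNOT gate between qubits at its ends \cite{EJPP}.
\end{itemize}
These need only Clifford gates, Pauli measurements and Pauli corrections, and they succeed with certainty. We call a protocol of this kind a \emph{Clifford protocol}. Its corrections can be postponed to the end. Once the schedule is known, all nodes can therefore act simultaneously, as they do in entanglement swapping.

The following example, built on the graph of \cite{GVY}, shows why routing is not enough. See \cite{BH} for related separations.

\begin{ex}\label{ex:wall}
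Take $k$ horizontal paths with nodes $(i,j)$, where $1\le i\le k$ and $0\le j\le6k+1$. Join $(i,j)$ to $(i+1,j)$ when $i<k$, $1\le j\le6k$ and $i+j$ is even. All links always work, and $U_i=\{(i,0),(k+1-i,6k+1)\}$. By planarity, routes for two types share an interior node. That node has degree at most three, so the routes share a link. Routing thus serves at most one request per slot.

Coding serves all $k$. Each left user sends half of a local Bell pair along its row. Six consecutive columns contain three vertical links between any two adjacent rows, and three CNOT gates exchange two qubits. Odd--even transposition sort reverses the order of the qubits in $k$ such rounds. The gain is $k=\Theta(\sqrt K)$.
\end{ex}

Vertex weights $\mu\ge0$ are \emph{$\alpha$-linked} in $H$ if
\[
|\delta_H(S)|\ge\alpha\min\{\mu(S),\mu(\bar S)\}\qquad\text{for all }S.
\]
A vertex set is $\alpha$-linked if its indicator is. The graph has \emph{expansion} $\alpha$ if its whole vertex set is $\alpha$-linked. We use the following published results, for graphs with at most $N$ vertices, $N\ge4$.
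\begin{enumerate}
\item[(P1)] If pair demands satisfy the cut condition, then an $\Omega(1/\log N)$ fraction of every demand can be routed simultaneously as a fractional flow \cite{LLR,AR}.
\item[(P2)] Given $\mu$ and $\eta>0$, one can in polynomial time either find a proper cut with $|\delta(S)|\le\eta\min\{\mu(S),\mu(\bar S)\}$, or certify that $\mu$ is $\Omega(\eta/\log N)$-linked \cite{LR}.
\item[(P3)] For an absolute $\epsilon_0>0$, a graph of treewidth $w$ has a square grid minor of side $\Omega(w^{\epsilon_0})$, which can be found in randomized polynomial time \cite{CC}.
\item[(P4)] Suppose that vertex supplies can be sent fractionally to a set of sinks, with load at most $u$ on every vertex. Then one can find in polynomial time a forest covering the supplies in which each tree has one sink and total supply at most $u(1+\ln N)$ \cite{Conf}.
\item[(P5)] In a connected graph, for each integer $j\ge1$, at most $N^{2j}$ cuts have size at most $j$ times the minimum \cite{KS}.
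\item[(P6)] In the cut-matching game on $k$ points, $k$ even, one player repeatedly names a bisection and the other answers with a perfect matching across it. For large $k$, the first player has a randomized polynomial-time strategy such that, with probability at least $1/2$, the union of the first $O(\log^2k)$ matchings has expansion $1/2$ \cite{KRV}.
\item[(P7)] Suppose that bad events are determined by independent variables, and that the events sharing a variable with any given one, itself included, have total probability at most $1/4$. Then resampling finds an outcome avoiding all of them, in an expected number of steps at most linear in the number of events \cite{MT}.
\end{enumerate}

We also need three standard decompositions. Given $\mu$, put $\out(S)=|\delta_H(S)|+\mu(S)$. For $v\in S$, let $\mu_S(v)$ be $\mu(v)$ plus the number of edges from $v$ to $\bar S$. Thus $\mu_S(S)=\out(S)$.

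\begin{lemma}\label{lem:dec}
Let $H$ have at most $N$ vertices, and let $\gamma=1/(c_1\log^2N)$ with $c_1$ large enough. The following partitions into connected parts can be found in polynomial time.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1$, a partition of $V(H)$ with at most $\epsilon\mu(V(H))$ edges between parts, such that $\mu$ is $\epsilon\gamma$-linked in $H[C]$ for each part $C$.
\item[(b)] For any set $S$, a partition of $S$ such that $\mu_C$ is $\gamma$-linked in $H[C]$ and $\out(C)\le\out(S)$ for each part $C$, and $\sum_C\out(C)\le2\out(S)$.
\item[(c)] If $H$ is connected with degrees at most $d$, and $0<\max_v\mu(v)\le s\le\mu(V(H))$, a partition of $V(H)$ into parts of weight between $s$ and $(d+2)s$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dec}.
\end{proof}

\section{Main Results}\label{sec:main}
We start with the necessary condition, which is the usual Schmidt rank bound.

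\begin{theorem}\label{thm:conv}
Every policy satisfies $\mf D(n)\in\cP(G_{\mf T(n)})$ in every slot. Moreover, $\Lambda^*\subseteq\Lcut$.
\end{theorem}
\begin{proof}
The Bell pairs of a graph $H$ have Schmidt rank $2^{|\delta_H(S)|}$ across $(S,\bar S)$, and no branch of an LOCC protocol increases this rank. Each delivered GHZ state that $S$ splits contributes a factor $2$. This proves the first claim, and so $\E\mf D(n)\in\Lcut$. By \eqref{eq:queue},
\[
\bm\lambda\le\frac1n\sum_{j\le n}\E\mf D(j)+\frac1n\E\mf Q(n+1).
\]
Under a stable policy the last term tends to zero along a subsequence. Hence $\bm\lambda$ is dominated by a point of $\Lcut$, and lies in $\Lcut$.
\end{proof}

Sufficiency rests on two lemmas. The first says that a well-connected piece of the network can act as one switch for a few requests. It is the only place where coding is used.

\begin{lemma}\label{lem:switch}
Let $m\ge2$ and $b=m^{c_2}$, with $c_2$ a large enough integer. Let $H$ have degrees at most three. Suppose that $H$ contains at least $b$ disjoint connected vertex sets, called \emph{cells}, and that every cut with a whole cell on each side has at least $b$ edges. Let $\Gamma_1,\Gamma_2,\ldots$ be nonempty sets of vertices in cells, of total size at most $m$, such that no cell meets two of them. Then a Clifford protocol using one Bell pair per edge of $H$ creates GHZ states on all the $\Gamma_j$ simultaneously. It can be found in expected polynomial time.
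\end{lemma}
\begin{proof}
See Appendix~\ref{app:switch}.
\end{proof}

The second lemma finds disjoint routes in any graph whose small sets expand.

\begin{lemma}\label{lem:route}
Let $g$ be even, let $R\ge c_3g\log^2N$ be an integer with $c_3$ large enough, and let $\Delta=R^{242}$. Let $J$ be a multigraph with between $2\Delta$ and $N$ vertices and degrees at most $R$. Each request $i$ has a weight $x_i\in(0,1]$ and $g$ terminals, placed at vertices of $J$ that need not be distinct. There are at most $N$ terminals in all. Each terminal carries the weight of its request, and $\pi(v)$ is the total weight at $v$.

Suppose that $\pi\le R$, that $\pi$ is $1/R$-linked, and that $|\mf x|\ge\Delta$. Then a polynomial-time algorithm does one of the following.
\begin{enumerate}
\item[(i)] Before making any random choice, it returns a \emph{bottleneck}, meaning a vertex set $Y$ with $R\,|\delta_J(Y)|<\min\{|Y|,|\bar Y|,\Delta\}$.
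\item[(ii)] It returns a random set of requests, of expected size at least $|\mf x|/\Delta$, and vertex-disjoint connected subgraphs containing their respective terminals.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:route}.
\end{proof}

We now combine them. From here on $\beta=(g\log 2K)^{c}$, where $c$ is a large enough absolute constant.

\begin{theorem}\label{thm:slot}
Given a spanning subgraph $H$ of $G$ and weights $\mf w\ge0$, a randomized algorithm outputs a Clifford protocol that uses one Bell pair per edge of $H$ and delivers with certainty a vector $\mf D$ of GHZ states. Over the choices of the algorithm,
\[
\E[\mf w\cdot\mf D]\ \ge\ \frac2\beta\max_{\mf x\in\cP(H)}\mf w\cdot\mf x .
\]
The running time is polynomial in $K$, $M$ and the bit length of $\mf w$.
\end{theorem}
\begin{proof}
\emph{Step 1: removing the weights.}
Fix a user $u_i\in U_i$ for each type. By linear programming, maximize $\mf w\cdot\mf x$ subject to the existence of a fractional multicommodity flow that sends $x_i$ units from $u_i$ to each other user of $U_i$. Every feasible point lies in $\cP(H)$. Conversely, if $\mf y\in\cP(H)$, then the pair demands of $\mf y/g$ satisfy the cut condition. By (P1), the solution $\mf x$ is within a factor $O(g\log 2K)$ of the optimum over $\cP(H)$.

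Let $w^*$ be the largest weight in the support of $\mf x$. A request of that type can be served alone on a tree. Since $|\mf x|\le K$, the types of weight below $w^*/K$ contribute at most $w^*$ to $\mf w\cdot\mf x$. The other types fall into $O(\log 2K)$ classes, each with weights equal within a factor $2$. We choose uniformly at random between serving the single request and working on one of the classes. It therefore suffices, given $\mf x\in\cP(H)$, to serve $|\mf x|/(g\log 2K)^{O(1)}$ requests from its support in expectation.

\emph{Step 2: reducing the degrees.}
Increase $g$ by one if it is odd. Divide type $i$ into $\lceil x_i\rceil$ requests of equal weight. From now on $i$ indexes these requests, and $0<x_i\le1$. Give each request $g$ new leaves, its \emph{terminals}, attached to its users with at least one at each user. The cut inequalities hold for the terminal sets: moving a leaf to the side of its neighbor removes one cut edge and changes the split weight by at most one.

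Next replace each node of degree $d>3$ by $d$ disjoint paths of $d$ vertices. Attach one old edge to the first vertex of each path, and use the remaining vertices to join every two paths by one edge. All degrees are now at most three. Suppose that a cut divides the first vertices into $a$ and $d-a\ge a$, and cuts $j<a$ of the paths. Then it also cuts at least $(a-j)^2\ge a-j$ joining edges. So it always has at least $a$ edges inside the gadget, and moving the gadget to the majority side does not enlarge it. The cut inequalities therefore survive.

A node can simulate its gadget and its leaves locally, so a protocol on the new graph is a protocol on the old one. We call the new graph $H$ again. Its size is polynomial in $K$ and $M$. Since $M\le(2K)^g$, it has at most $N$ vertices for some $N\ge4$ with $\log N=O(g\log 2K)$.

\emph{Step 3: making the terminals linked.}
Let $\pi$ put weight $x_i$ on each terminal of request $i$, so that its total is $g|\mf x|$. Apply Lemma~\ref{lem:dec}(a) with $\mu=\pi$ and $\epsilon=1/(4g)$. By the cut inequalities, the requests not contained in one part have total weight at most $\sum_C|\delta_H(C)|\le|\mf x|/2$. Discard them. Lowering weights preserves linkedness, and the parts can be treated separately. So we may assume that $H$ is connected and that $\pi$ is $\alpha$-linked, where $\alpha=\gamma/(4g)$.

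Set
\[
\tau=\lceil4\log N\rceil,\quad m=g\tau,\quad b=m^{c_2},\quad s=b/\gamma,\quad W=5bs,\quad R=\lceil c_3W/\alpha\rceil,\quad\Delta=R^{242}.
\]
All of these are $(g\log 2K)^{O(1)}$, and $R\ge c_3g\log^2N$. If $0<|\mf x|<R\Delta$, it is enough to serve one request. Assume that $|\mf x|\ge R\Delta$.

\emph{Step 4: replacing clusters by switches.}
Define $\out$ and $\pi_C$ from $\pi$ as in Section~\ref{sec:prelim}. We maintain a partition of $H$ into connected \emph{clusters} $C$, such that $\out(C)\le\Delta$ and $\pi_C$ is $\gamma$-linked in $H[C]$. Initially the clusters are single vertices. There is always more than one cluster, so $\out(C)\ge1$. For a union $S$ of clusters, put $\vol(S)=\sum_{C\subseteq S}\out(C)$.

Call $C$ \emph{large} if $\out(C)\ge W$. Since $\pi_C\le4\le s$, Lemma~\ref{lem:dec}(c) divides a large cluster into at least $b$ connected cells of $\pi_C$-weight between $s$ and $5s$. A cut of $H[C]$ with a whole cell on each side has at least $\gamma s=b$ edges, so Lemma~\ref{lem:switch} applies to $H[C]$. Every other cluster forms a single cell. All cells have weight between $1$ and $W$.

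Let $J$ have the cells as vertices. Its edges are the edges of $H$ between different clusters, together with a graph of bounded degree and expansion $1$ on the cells of each large cluster. Thus $J$ has degrees at most $W+O(1)\le R$, and each cell has $\pi$-weight at most $R$. There are at least $g|\mf x|/R\ge2\Delta$ cells.

Consider a cut $(Y,\bar Y)$ of $J$ with $f$ edges. Move each cluster to a side that holds at least half of its cells. By the expansion inside clusters, at most $f$ cells move. The result is a cut $(S,\bar S)$ of $H$ with at most $f+Wf\le2Wf$ edges. Name the sides so that $\pi(S)\le\pi(\bar S)$ and $S$ comes from $Y$. Then
\begin{equation}\label{eq:round}
\out(S)\le4Wf/\alpha,\qquad \pi(Y)\le\pi(S)+Wf\le Rf,\qquad \vol(S)\ge|Y|-f.
\end{equation}
The middle inequality shows that $\pi$ is $1/R$-linked in $J$. So Lemma~\ref{lem:route} applies.

Suppose that it returns a bottleneck. The complement of a bottleneck is also one, so \eqref{eq:round} gives
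\[
\out(S)\le Rf<\Delta,\qquad \vol(S)>(R-1)f\ge2\out(S).
\]
Replace the clusters in $S$ by the partition of Lemma~\ref{lem:dec}(b). The new parts are valid clusters, and $\vol(V(H))$ strictly decreases. This quantity is $\pi(V(H))$ plus twice the number of edges between clusters. After at most $|E(H)|$ repetitions, we therefore reach outcome (ii) of Lemma~\ref{lem:route}.

\emph{Step 5: enforcing the load limit.}
A cluster has at most $\Delta$ cells, so at most $\Delta$ of the returned subgraphs meet it. Keep each returned request independently with probability $1/\Delta$. Then discard every kept request whose subgraph meets a cluster that is met by at least $\tau$ other kept subgraphs. A kept request is discarded with probability at most $N/\tau!\le1/2$. So at least $|\mf x|/(2\Delta^2)$ requests survive in expectation, and each cluster is met by at most $\tau$ of them.

For a surviving request $i$, contract the clusters and choose within its subgraph a minimal tree joining the clusters of its terminals. For a cluster $C$ on this tree, let $\Gamma_{i,C}$ consist of the terminals of $i$ in $C$ and the endpoints in $C$ of tree edges. Each tree edge at $C$ leads to a different terminal outside $C$, so $|\Gamma_{i,C}|\le g$. The cells that meet $\Gamma_{i,C}$ belong to the subgraph of $i$. Hence no cell meets two of these sets, and their total size in $C$ is at most $m$.

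In a large cluster, Lemma~\ref{lem:switch} creates GHZ states on all the $\Gamma_{i,C}$. Any other cluster contains at most one such set, and a spanning tree serves it. Fusing these states with the Bell pairs on the tree edges serves every surviving request, and no edge is used twice. Stopping the searches of Lemma~\ref{lem:switch} at twice the bound on their total expected time, and serving nothing if they have not finished, costs at most a further factor $2$.
\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, coded Max-Weight scheduling stabilizes every $\bm\lambda\in\beta^{-1}\Lcut$. Consequently, for every topology and every law of the link states,
\[
\frac{1}{(g\log 2K)^{c}}\,\Lcut\ \subseteq\ \Lambda^*\ \subseteq\ \Lcut .
\]
\end{theorem}
\begin{proof}
Let $\sigma(\mf w)=\max_{\mf y\in\Lcut}\mf w\cdot\mf y$. This is the average over link states $\mf a$ of $\max_{\mf x\in\cP(G_{\mf a})}\mf w\cdot\mf x$. Since $\mf T(n)$ is independent of $\mf Q(n)$, Theorem~\ref{thm:slot} gives
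\[
\E[\mf Q(n)\cdot\mf D(n)\mid\mf Q(n)]\ge2\sigma(\mf Q(n))/\beta .
\]
By hypothesis, $\bm\lambda\cdot\mf Q(n)\le\sigma(\mf Q(n))/\beta$. Let $p_0>0$ be the least probability that a set $U_i$ lies in one component of $G_{\mf T(n)}$. Then $\sigma(\mf w)\ge p_0\|\mf w\|_1/M$ for $\mf w\ge0$. Squaring \eqref{eq:queue} and using $|\mf D(n)|\le K$, we obtain
\[
\E\big[\|\mf Q(n+1)\|_2^2-\|\mf Q(n)\|_2^2\ \big|\ \mf Q(n)\big]\le K^2+\E\|\mf A(1)\|_2^2-\frac{2p_0}{\beta M}\|\mf Q(n)\|_1 .
\]
Taking expectations and summing over $n$ proves stability. The outer inclusion is Theorem~\ref{thm:conv}.
\end{proof}

\section{Lower Bounds on the Gap}\label{sec:lower}
Let the \emph{gap} of a network be the least $\beta'$ with $\Lcut\subseteq\beta'\Lambda^*$. We show that both parameters in Theorem~\ref{thm:main} are needed, even when links never fail. The dimension count in part (a) adapts an argument of \cite{BSSW}.

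\begin{theorem}\label{thm:lower}
(a) For infinitely many $K$, there is a network with $g=2$ whose gap is $\Omega(\log K/\log\log K)$.
(b) If $g-1$ is a prime power, there is a single switch whose gap exceeds $g-1$.
\end{theorem}
\begin{proof}
(a) Take a cubic graph on $k$ nodes with constant expansion $\eta\le1$, and attach one user to each node by a link. Then $K=5k/2$. Let the types be any perfect matching of the users. The vector with all entries $\eta$ lies in $\Lcut$ and has total rate $\eta k/2$. We find a perfect matching of which only $O(k\log\log k/\log k)$ pairs can be served in one slot.

By Theorem~\ref{thm:conv}, the pairs served in a slot form a matching $F$. Let $\psi_F$ be the state with Bell pairs on $F$ and $|0\rangle$ at the other users. Call $F$ \emph{feasible} if some branch of some LOCC protocol produces $\psi_F$. Subsets of feasible matchings are feasible.

Let $\Phi$ be the state of the links. Choose one product Kraus operator of the branch, and project all discarded systems onto a product basis vector of nonzero amplitude. After rescaling, $\psi_F=(\bigotimes_v O_v)\Phi$, where each of the $2k$ local maps $O_v$ has at most $16$ entries. The coordinates of $\psi_F^{\otimes r}$ are fixed polynomials, homogeneous of degree $r$ in each $O_v$. So for feasible $F$, these vectors lie in a common space of dimension at most $(r+1)^{32k}$.

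If the symmetric difference of $F$ and $F'$ has $d$ edges and $j$ cycles, then $\langle\psi_F|\psi_{F'}\rangle=2^{j-d/2}\le2^{-d/4}$. For given $F$ and $d$, there are at most $k^{2d}$ choices of $F'$. Take $r=\lceil12\log k\rceil$. In each row of the Gram matrix of the $\psi_F^{\otimes r}$, the off-diagonal entries sum to at most $\sum_{d\ge1}k^{-d}<1$. The vectors are therefore linearly independent, and at most $(r+1)^{32k}$ matchings are feasible.

A uniformly random perfect matching contains a given matching of size $\ell\le k/4$ with probability at most $(2/k)^\ell$. For large $k$ and some $\ell=O(k\log\log k/\log k)$, we have $(r+1)^{32k}(2/k)^\ell<1$. So some perfect matching contains no feasible matching of size $\ell$. Its total stable rate is at most $\ell$.

(b) Join the $g^2-g+1$ points of a projective plane of order $g-1$ to one switch, each by one link. The types are the lines. Each point lies on $g$ lines, so the vector with all entries $1/g$ is in $\Lcut$. Any two lines share a user, so Theorem~\ref{thm:conv} allows only one request per slot. The gap is at least $(g^2-g+1)/g$.
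\end{proof}

\section{Conclusions}\label{sec:concl}
With ideal local operations and user groups of bounded size, the capacity region of a network with one-slot memory is its average cut region up to a polylogarithmic factor. An efficient queue-based policy attains this approximation, and some polylogarithmic gap is unavoidable. Routing can be a factor of order $\sqrt K$ worse.

The exponent $c$ produced by our proof is very large, so the result describes how capacity scales and does not yet give a practical scheduler. Finding the right exponent is open. The policy also relies on global knowledge of the link states. Failures announced before scheduling are covered by $\mf T(n)$, but gate noise and measurements that fail afterwards are not.

\appendix
\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
In (a) and (b) we repeatedly split a part, either along a cut found by (P2) or, if the part is disconnected, along an empty cut.

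(a) Use $\eta=\epsilon/\log N$. Charge each cut to the side with fewer vertices, at rate $\eta\mu(v)$ to vertex $v$. A vertex is charged at most $\log N$ times, so at most $\epsilon\mu(V(H))$ edges are cut.

(b) In a part $C$, use the weights $\mu_C$ and $\eta=1/(4\log N)$. Suppose that $C$ splits into $C_1$ and $C_2$, with $|C_1|\le|C_2|$ and $f$ edges between them. Then $\out(C_i)=\mu_C(C_i)+f\le\out(C)$. The potential $\sum_C\out(C)\log(N|C|)$ changes by at most $-\mu_C(C_1)+4f\log N\le0$. It starts at no more than $2\out(S)\log N$ and ends at no less than $\sum_C\out(C)\log N$.

(c) Root a spanning tree, and repeatedly remove a lowest subtree of weight at least $s$. Such a subtree has weight at most $(d+1)s$. Any remainder is connected and has weight below $s$. Add it to an adjacent part. \qed

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
Choose one vertex from each of $b$ cells, and call this set $B$. A cut with fewer than $b$ edges has a side that contains no whole cell. Each vertex of $B$ on that side lies in a different cell, and that cell contains a cut edge. Hence $B$ is $1$-linked.

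Put $h(S)=|\delta_H(S)|+|B\cap S|$, and call $S$ \emph{light} if $h(S)\le2m$. We use two facts.
\begin{enumerate}
\item[(L1)] If $|\delta_H(S)|\le m$, then $S$ or $\bar S$ is light. This holds because $B$ is $1$-linked.
\item[(L2)] No light set contains a cell. Otherwise $\bar S$ would contain no cell, so $|B\setminus S|\le|\delta_H(S)|$ and $b\le h(S)\le2m$.
\end{enumerate}

A \emph{mesh} consists of disjoint paths called rows and disjoint paths called columns. Each row meets each column in a nonempty subpath. All columns meet the rows in the same order, and all rows meet the columns in the same order. Omitting rows or columns leaves a mesh. A $2z\times2z$ grid contains a brick wall with $z$ rows and $z$ zigzag columns. This wall has degrees at most three, so a graph with that grid as a minor contains a subdivision of the wall. The subdivision is a mesh with $z$ rows and $z$ columns. We take $z=3m^3$.

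\subsection{A mesh with no row in a light set}
We maintain a spanning subgraph $H'$ in which $B$ is $1$-linked, starting from $H$. If $H'$ has treewidth $w$, then deleting some set of at most $w+1$ vertices leaves components with at most $b/2$ vertices of $B$ each. Group these components and the deleted vertices into two sides, each with at least $b/3$ vertices of $B$. The cut has at most $3(w+1)$ edges, so $w+1\ge b/9$. For large $c_2$, (P3) gives a mesh in $H'$ with $z$ rows and $z$ columns.

Let $h'\le h$ be the analogue of $h$ in $H'$. Among the sets that contain a row, choose $S$ with least $h'(S)$, and then with least size. This takes one minimum cut computation per row. If $h'(S)>2m$, then no light set contains a row, and we stop.

Otherwise at most $2m$ rows and $2m$ columns have an edge in $\delta_{H'}(S)$. An uncut column meets the row inside $S$, so it lies in $S$. Therefore every uncut row lies in $S$, and there are more than $2m$ of these.

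Consider a cut of $H'$ that splits $S$ into $S_1$ and $S_2$, with $f$ edges between them. Let $\theta_i$ be $|B\cap S_i|$ plus the number of edges of $H'$ from $S_i$ to $\bar S$. Then $\theta_1+\theta_2=h'(S)\le2m$. We claim that $f\ge\theta_i+1$ for some $i$. This is clear if $f>2m$. If $f\le2m$, then some row lies in one of the two sets, say $S_2$. The choice of $S$ gives $f+\theta_2=h'(S_2)>\theta_1+\theta_2$, which proves the claim.

Moving that $S_i$ across the cut reduces the cut by at least $|B\cap S_i|+1$ edges. It reduces the smaller of the two counts of $B$ by at most $|B\cap S_i|$. The new cut satisfies the linkedness inequality, so the old one satisfied it with an edge to spare. Thus deleting any one edge inside $S$ keeps $B$ $1$-linked. We delete one and start again. After at most $|E(H)|$ rounds, we have a mesh such that
\begin{enumerate}
\item[(L3)] No light set contains a row.
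\end{enumerate}

\subsection{Moving the requests to pins}
Let $\Gamma=\bigcup_j\Gamma_j$, which we may assume is nonempty. Choose a light set $S$ that minimizes $k=|\delta_H(S)|+|\Gamma\setminus S|$. The empty set is light, so $k\le m$. Place a \emph{pin} at each vertex of $\Gamma\setminus S$, and one at the outer endpoint of each edge of $\delta_H(S)$. This gives $k$ pins in $H-S$, several of which may share a vertex.

Label the pins placed for $\Gamma_j\setminus S$ with $j$. Suppose that $X$ is a cell and that a component of $H[X\cap S]$ meets $\Gamma_j$. By (L2), some edge of $H[X]$ leaves $S$ from this component. Choose one, and label its pin with $j$. Give each remaining pin a label of its own. The components and chosen edges are edge-disjoint from each other and from $H-S$. By fusion, it suffices to create in $H-S$ one GHZ state on the pins of each label.

By (L3), every row that meets $S$ has an edge in $\delta_H(S)$, so at most $m$ rows meet $S$. Then no column lies in $S$, and at most $m$ columns meet it. Omit all these rows and columns. At least $m(m^2+1)$ rows and $2m^2+m$ columns remain.

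\medskip\noindent\emph{Claim.} If $Z$ is a set of $k$ vertices on distinct remaining rows, then $H-S$ contains edge-disjoint paths matching the pins with $Z$.

\medskip
If not, the max-flow min-cut theorem gives $Y\subseteq\bar S$ with
\begin{equation}\label{eq:pins}
|\delta_{H-S}(Y)|+\#\{\text{pins outside }Y\}+|Z\cap Y|<k .
\end{equation}
For $S'=S\cup Y$, the first two terms sum to $|\delta_H(S')|+|\Gamma\setminus S'|$. So $S'$ is not light, by the choice of $S$. By (L1) its complement is light, and by (L3) every remaining row meets $Y$. The row of each vertex of $Z\setminus Y$ then has an edge in $\delta_{H-S}(Y)$. Hence $|\delta_{H-S}(Y)|\ge|Z\setminus Y|$, contradicting \eqref{eq:pins}.

The algorithm need not find the best $S$. It starts with $S=\emptyset$. Whenever a use of the claim fails, the argument above shows that $S'$ is light and has a smaller value of $k$, and the algorithm restarts from $S'$. This happens at most $m$ times.

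\subsection{Clearing part of the mesh}
Form $m^2+1$ disjoint \emph{bands}, each of $k$ consecutive remaining rows. Call the first $2m^2$ remaining columns \emph{gate columns}, and the next $m$ \emph{spare columns}. The \emph{end} of a row is its last vertex on the last gate column. Its \emph{tail} is the part from the end onward. The \emph{body} of a band consists of its rows up to their ends, together with the segments of gate columns between its rows. Bodies are connected and pairwise vertex-disjoint, and they share no edge with tails or spare columns. In each band, fix one end as its representative.

We perform $m$ rounds. In each round, take edge-disjoint paths in $H-S$ from the pins to the representatives of $k$ distinct bands not used before. The claim provides such paths. Choose the bands and paths so that the paths have as few edges outside bodies as possible; this is a minimum cost flow problem. Mark the $k$ bands as used.

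No path meets the body of a band that is still unused. Suppose that one did. Walk inside that body from its representative to the first vertex $v$ lying on a path. Redirect that path from $v$ to this representative. The paths stay edge-disjoint. The discarded part led from one body to another, so it had an edge outside all bodies. This contradicts minimality.

After all rounds some band is unused. Its body $F$ is met by no path of any round. We show that the pins can be matched with the $k$ ends of $F$ by edge-disjoint paths in $H-S$ that use no edge of $F$. By Menger's theorem, it suffices to connect some pin to some end of $F$ after deleting fewer than $k$ items, each a pin, an end of $F$ or an edge. Here deleting a pin or an end only removes its role as a source or sink.

The rounds use different bands, so in some round all tails of the bands used are intact. One of the $k$ paths of that round is intact together with its pin. One spare column is intact. One of the $k$ tails of $F$ is intact together with its end. Follow the path to its representative, then that tail to the spare column, then the column to the tail of $F$, and that tail back to its end. This gives the required connection.

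\subsection{Running a circuit in the body}
Give each end of $F$ the label of its pin. Any product of GHZ states on $k$ qubits in a line can be prepared from single-qubit states $|0\rangle$ and $|+\rangle$ with at most $k-1+3\binom k2\le2m^2$ CNOT gates between neighbors. To do so, prepare the GHZ states on intervals and permute the qubits by adjacent swaps.

Start one qubit on each row of $F$, and teleport it along the row. Perform the $j$th gate with the segment of the $j$th gate column between the two rows concerned. The columns meet all rows in the same order, so the qubits only move forward and no edge is used twice. Finally, teleport the qubits from the ends to the pins along the paths just found. \qed

\section{Proof of Lemma~\ref{lem:route}}\label{app:route}
We use throughout that $R\ge c_3g\log^2N$ with $c_3$ large. If a randomized step fails, the algorithm returns the empty set.

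\subsection{Partition into large expanders}
We build disjoint \emph{cores}, each with at least $\Delta$ vertices and expansion $\gamma/(4R)$. Let $Z$ be the set of vertices outside the cores. A minimum cut computation tests whether some $Y\subseteq Z$ has $|\delta_J(Y)|<|Y|/(2R)$. If so, apply Lemma~\ref{lem:dec}(a) to $J[Y]$ with unit weights and $\epsilon=1/(4R)$. The parts satisfy $\sum_P|\delta_J(P)|<|Y|/R$, so some part has $|\delta_J(P)|<|P|/R$. If $|P|<\Delta$, then $|\bar P|>\Delta$, and we return the bottleneck $P$. Otherwise $P$ is a new core.

When no such $Y$ remains, the max-flow min-cut theorem lets every vertex of $Z$ send one unit to the cores, with load at most $2R$ per edge and hence at most $2R^2$ per vertex. By (P4), $V(J)$ is covered by disjoint trees, each with one core vertex and at most $1+2R^2(1+\ln N)\le R^3$ vertices. A \emph{region} is a core together with its trees.

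Each region has expansion $R^{-5}$. Indeed, take a cut of the region with $f$ edges. The side with fewer core vertices has at most $4Rf/\gamma$ of them, and it meets at most $f$ trees rooted on the other side. So it has at most $R^3(4R/\gamma+1)f\le R^5f$ vertices.

Let $\hat J$ be obtained by contracting the regions and deleting loops. If it has a proper cut with fewer than $\Delta/R$ edges, return the corresponding bottleneck. From now on, every proper cut of $\hat J$ has at least $R^{241}$ edges. There may be only one region, in which case there are no such cuts.

\subsection{Blocks and walks}
Put $t=R^{13}$. A \emph{walk} is a sequence of $t$ random vertices, in which each step crosses each incident edge with probability $1/(2R)$ and otherwise stays put. Its transition matrix is doubly stochastic. In a graph with at most $N$ vertices, degrees at most $R$ and expansion $R^{-5}$, Cheeger's inequality gives spectral gap at least $R^{-12}/8$. The last vertex of a walk is then within total variation distance
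\begin{equation}\label{eq:mix}
\sqrt N e^{-R/16}\le1/(8g)
\end{equation}
of uniform.

By Lemma~\ref{lem:dec}(c), divide each region into connected \emph{blocks} with between $R^{27}$ and $2R^{28}$ vertices. Let $\omega_X$ be a walk inside the region of block $X$, started at a uniform vertex of $X$. By double stochasticity,
\begin{equation}\label{eq:load}
\sum_X\Prob(v\in\omega_X)\le t/R^{27}\qquad\text{for every vertex }v.
\end{equation}
Let $\kappa(X,Y)$ be the probability that $\omega_X$ meets block $Y$. Then $\sum_Y\kappa(X,Y)\le t$, and \eqref{eq:load} gives $\sum_X\kappa(X,Y)\le2Rt$. Call $X$ and $Y$ \emph{close} if $\kappa(X,Y)\ge1/R$ or $\kappa(Y,X)\ge1/R$. Every block is close to itself, and to at most $Rt+2R^2t\le R^{16}$ blocks in all.

\subsection{Sampling edges and requests}
An \emph{object} is an edge of $\hat J$ or a request. It \emph{touches} the blocks containing its endpoints or terminals, at most $g\le R$ in number. A block is touched by at most $R^{30}$ edges, and by requests of total weight at most $R^{30}$. Two objects \emph{conflict} if they touch close blocks. So, counting itself, an object conflicts with at most $R^{47}$ edges and with requests of total weight at most $R^{47}$.

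Let $\rho=R^{-48}$. Independently, \emph{propose} each edge with probability $\rho$ and each request $i$ with probability $\rho x_i/(8R^2)$, and give each edge one of $R$ colors uniformly at random. \emph{Accept} a proposed edge if no other proposed edge conflicts with it. Accept a proposed request if no other proposed object conflicts with it. Distinct accepted objects do not conflict. A proposed object is accepted with probability at least $1-2/R\ge0.99$.

With probability at least $0.9$, all of the following hold.
\begin{enumerate}
\item[(E1)] For every block $X$, the sum of $\kappa(X,Y)$ over the blocks $Y$ that are touched by proposed objects and are not close to $X$ is at most $1/8$.
\item[(E2)] Every proper cut of $\hat J$, say with $f$ edges, has at least $\rho f/(4R)$ accepted edges of each color. Its side of smaller $\pi$-weight holds at most $\rho f/(4R)$ terminals of proposed requests.
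\item[(E3)] At least $\nu/4$ requests are accepted, where $\nu=\rho|\mf x|/(8R^2)$.
\end{enumerate}
To see this, recall that a sum of independent variables in $[0,u]$ with mean at most $y$ exceeds $2y$ with probability at most $e^{-y/(3u)}$.

The sum in (E1) is bounded by a sum of independent contributions, one for each object. Each is at most $g/R$, and the mean is at most $2t\rho R^{30}\le1/16$. So (E1) fails with probability at most $Ne^{-R/(48g)}\le0.01$.

For (E2), fix a cut and a color. The number of accepted cut edges of this color has mean at least $\rho f/(2R)$. It depends on the proposals and colors of at most $R^{47}f$ edges, each of which can change it by at most $R^{47}$. By McDiarmid's inequality, it is below $\rho f/(4R)$ with probability at most $\exp(-f/(8R^{239}))$. The lighter side has $\pi$-weight at most $Rf$, so its number of proposed terminals has mean at most $\rho f/(8R)$. This number exceeds $\rho f/(4R)$ with probability at most $\exp(-\rho f/(24Rg))$. Altogether the cut fails with probability at most $(R+1)\exp(-f/R^{240})$. Group the cuts whose size is between $j$ and $j+1$ times the minimum. By (P5), (E2) fails with probability at most
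\[
\sum_{j\ge1}N^{2j+2}(R+1)e^{-jR}\le0.01 .
\]

For (E3), note that $\nu$ is large because $|\mf x|\ge\Delta$. So at least $\nu/2$ requests are proposed with probability at least $0.99$. By Markov's inequality, more than $\nu/4$ proposed requests are rejected with probability at most $0.04$.

From now on, assume (E1)--(E3).

\subsection{Routing between regions}
Play the game of (P6) on the terminals of the accepted requests. Their number is even and large, and the game lasts at most $R$ rounds. In round $j$, match the two halves by edge-disjoint paths of accepted edges of color $j$ in $\hat J$, allowing paths of length zero. Such paths exist by the integral max-flow min-cut theorem. Indeed, the net flow required across a cut is at most the number of terminals on either side, and (E2) supplies that many edges.

With probability at least $1/2$, we obtain a graph $I$ on the accepted terminals with expansion $1/2$ and degrees at most $R$. Its edges correspond to edge-disjoint paths in $\hat J$.

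For each accepted request $i$, independently, start a walk in $I$ from each of its $g$ terminals. By \eqref{eq:mix}, these walks can be coupled to end at a common vertex with probability at least $7/8$. Let $\Omega_i$ be their union, which has at most $gt$ vertices. One walk starts at each vertex of $I$, so any given vertex lies in at most $t$ of the $\Omega_i$ in expectation.

Keep each request independently with probability $1/(2gt^2)$. Discard $i$ if $\Omega_i$ is disconnected or meets $\Omega_j$ for another kept request $j$. Given $\Omega_i$, the latter event has probability at most $1/2$. So each accepted request survives with probability at least $7/(32gt^2)\ge R^{-28}$. The survivors have edge-disjoint connected subgraphs of $\hat J$, made of accepted edges and containing the regions of their terminals.

\subsection{Routing inside regions}
Label with $i$ every block touched by the surviving request $i$ or by an edge of its subgraph. Different labels come from distinct accepted objects. Hence no block gets two labels, and blocks with different labels are not close. By (E1), the walk $\omega_X$ from a labeled block $X$ avoids all blocks with other labels with probability at least $7/8$.

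In each region, list the blocks of each label in some order. For consecutive blocks $X$ and $X'$, use \eqref{eq:mix} to couple $\omega_X$ and $\omega_{X'}$ so that they end together with probability at least $3/4$. Condition on their ending together and avoiding all blocks with other labels. This event has probability at least $1/2$. Call the union of the two conditioned walks a \emph{connector}, and choose all connectors independently. Coupled walks can be sampled in polynomial time from powers of the transition matrix.

Each block belongs to at most two consecutive pairs. By \eqref{eq:load}, any given vertex lies in at most $4t/R^{27}$ connectors in expectation. A connector has at most $2t$ vertices, so the probabilities that it meets each of the other connectors sum to at most $8t^2/R^{27}=8/R\le1/8$. Apply (P7), with one bad event for each pair of connectors, namely that they meet. With probability at least $1/2$, it finds pairwise disjoint connectors within polynomial time.

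For each label, its blocks, its connectors and its edges between regions now form a connected subgraph of $J$ containing the terminals of the request. These subgraphs are vertex-disjoint. Their expected number is at least
\[
0.9\cdot\frac12\cdot\frac12\cdot R^{-28}\cdot\frac{\nu}{4}\ \ge\ \frac{|\mf x|}{\Delta}.
\]
This is outcome (ii). \qed

\end{document}
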